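# Which Policy Classes Can Be Optimized Without Mixing? Regret Bounds from One Recurrent, Covering Policy

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy Search, Average Reward, Minimax Regret.

## Summary

A learner acts along one trajectory of an average reward Markov decision process (MDP) with an arbitrary state space, and competes with a given class of policies. These policies need not mix, return to any state, or have bounded bias. We assume instead that the learner can call one base policy that regenerates in bounded mean time and whose stationary law covers that of the comparator. We determine which classes admit sublinear regret in this model, and we bound the regret from above and below through the packing numbers of the class.

## Contribution(s)

1. We give a model-free algorithm with regret $\tilde O(\sqrt{hCKT})$ against the best covered policy among any $K$. Here $h$ bounds the base policy's mean regeneration time, $C$ is the coverage coefficient, and both are known.
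   **Context:** The earlier bounds we know depend on a mixing time, hitting time or bias span of the policies being optimized (Azar et al., 2013; Wei et al., 2020; Powell et al., 2026).

2. For every policy class, we find the minimax regret up to logarithms and a factor $\sqrt C$. This needs $C\ge8$, a black-box base policy, and knowledge of its stationary feature law.
   **Context:** Powell et al. (2026) leave function approximation and infinite state spaces open. We make no realizability assumption.

3. In the same model with an unknown feature law, sublinear regret is possible exactly when the class has finite uniform packing numbers. For deterministic two-action policies, this means finite VC dimension.
   **Context:** Earlier results on arbitrary policy classes (Kearns et al., 1999; Jia et al., 2023) fix a horizon.

## Abstract

We study policy search in average reward MDPs with arbitrary state spaces, with no mixing or recurrence assumption on the policies searched. The learner may call a black-box base policy that reaches a regeneration set within mean time $h$ from every state. It competes with those policies of a class $\Pi$ that have a stationary law at most $C$ times that of the base policy. Both $h$ and $C$ are known.

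Let $M(\eta)$ be the Hellinger packing number of $\Pi$ under the base policy's feature law, and let $\eta_T$ balance $T\eta^2=M(\eta)$. When this law is known and $C\ge8$ is fixed, the minimax regret is $T\min\{1,\sqrt h\,\eta_T\}$ up to logarithms. When it is unknown, the same holds for fixed $h$ with uniform packing numbers, apart from an additive $\tilde O(T^{2/3})$ in the upper bound. Up to logarithms, the rates are $\sqrt{hCKT}$ for $K$ policies and $\sqrt{hC}\,T^{(d+1)/(d+2)}$ for bounded $d$-dimensional log-linear policies. The algorithm estimates no value function. It interrupts a policy whenever its cumulative reward falls behind a target.

## 1 Introduction

Policy optimization usually alternates between evaluating a policy and improving it. Under the average reward criterion, evaluation requires the policy to display its long-run behavior within a bounded time. Wei et al. (2020) ensure this by assuming that all policies mix. Powell et al. (2026) show that it is enough for all policies to return quickly to one known state, and they ask how far such assumptions can be weakened.

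In a large state space, a condition on all policies is hard to justify. A designer may have one controller that is known to bring the system back to a familiar condition, and know nothing about the candidate policies. Evaluation can then be impossible.

**Example 1.1.** The states are $0$ and $1$, and the reward equals the state. The base policy redraws the state uniformly. A policy $\pi$ moves from $0$ to $1$ with probability $\theta p$, and from $1$ to $0$ with probability $\theta(1-p)$. Its average reward is $p$, and its mixing time and bias span are of order $1/\theta$. If $\theta\ll1/T$, no experiment of length $T$ can estimate $p$. Yet a learner does at least about as well as $\pi$ by calling the base policy whenever the reward is $0$.

This suggests the following question.

**Question.** *Given one recurrent policy with coverage, which policy classes can be optimized with sublinear regret, and at what rate?*

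We answer it through a gambler's ruin inequality. Start a policy in stationarity, give it one unit of capital, and charge it $v$ per step against its rewards. If its average reward exceeds $v$ by $\delta$, it avoids ruin with probability at least $\delta/2$, however slowly it mixes. A ruined attempt costs little, and the base policy provides a new attempt. We show that the inequality is stable when the policy is perturbed in Hellinger distance. A packing of the class can therefore stand in for the class.

**Contributions.** All results assume recurrence of the base policy and coverage of the comparator (Section 4.1).

- Theorem 5.1 bounds the regret of a model-free algorithm. No time scale of the comparator enters the bound.
- Theorem 5.2 gives a lower bound for every packing of every class, when $C\ge8$ and the base policy is a black box.
- Theorem 5.3 combines them. The usual entropy equation $T\eta^2=\log M(\eta)$ of statistical estimation (Yang & Barron, 1999) is replaced by $T\eta^2=M(\eta)$. In particular, $\tilde O(\sqrt T)$ regret is attainable for finite classes and unattainable for log-linear ones.

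**Notation.** We write $X\lesssim Y$ for $X\le cY$ with an absolute constant $c$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$. Total variation is $\|p-q\|=\sup_B|p(B)-q(B)|$. Throughout, $T\ge3$ and $h,C\ge1$.

## 2 Related Work

**Policy optimization.** For finite MDPs, $\tilde O(\sqrt T)$ regret is known under uniform mixing (Wei et al., 2020) and under a common recurrent state (Powell et al., 2026). Lee & Ryu (2026) and Lee et al. (2026) analyze policy mirror ascent in finite multichain and weakly communicating MDPs. For parametrized policies, Bai et al. (2024) assume ergodicity and Ganesh & Aggarwal (2025) assume a unichain MDP. Both incur an approximation error at every step.

Our assumptions are those of Powell et al., imposed on a single policy. Our bounds do not replace theirs in the tabular case, where the number of deterministic policies is exponential in the number of states.

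**Competing with a given class.** Azar et al. (2013) obtain $\tilde O(\sqrt{KT})$ regret against $K$ policies, with a dependence on the bias span of the best one. De Farias & Megiddo (2006) and Dong et al. (2022) allow general environments and use reward averaging times. Feige et al. (2017) study hidden states with adversarial rewards.

With a fixed horizon, arbitrary classes are studied by Kearns et al. (1999) and Jia et al. (2023). Covering restart distributions go back to Kakade & Langford (2002). Krishnamurthy et al. (2025) show that they do not make agnostic learning tractable.

**Techniques.** For an unperturbed policy, our ruin inequality is a form of the stationary ballot theorem (Kallenberg, 1999). Discarding a candidate after an early loss is familiar from bandits with infinitely many arms (Berry et al., 1997). The variance-sensitive change of measure is in the spirit of Foster & Krishnamurthy (2021). The search for the target backtracks as in Feige et al. (1994), and the final trade-off resembles that of Lipschitz bandits (Kleinberg et al., 2008). The lower bound borrows two devices from Sekhari et al. (2021) and Krishnamurthy et al. (2025): hidden states whose effects cancel, and randomly labelled states.

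**Table 1:** Regret bounds under the average reward criterion.

| Source | Policies | Time scale assumed for | Regret |
|---|---|---|---|
| Wei et al. (2020) | tabular | all policies | $\tilde O(\sqrt{t_{\rm mix}^3C_{\rm cov}AT})$ |
| Powell et al. (2026) | tabular | all policies | $\tilde O(\sqrt{h^6C_{\rm cov}AT})$ |
| Azar et al. (2013) | any $K$ | the best policy | $\tilde O(\sqrt{KT})$, span-dependent |
| This work, with coverage | any $K$ | the base policy | $\tilde\Theta(\sqrt{hCKT})$ |
| This work, with coverage | bounded log-linear | the base policy | $\tilde\Theta(\sqrt{hC}\,T^{\frac{d+1}{d+2}})$ |

## 3 Preliminaries

The state space $\mathcal S$ is a measurable space and the action set $\mathcal A$ is finite. Action $a$ in state $s$ produces a reward $r\in[0,1]$ and a next state $s'$ from an unknown kernel. The learner observes the rewards and the features $x_t=\phi(s_t)\in\mathcal X$. The map $\phi$ may be the identity, or it may lose information. A *policy* is a measurable map $\pi:\mathcal X\to\Delta(\mathcal A)$.

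The learner can also call a *base policy* as a black box. We model a call as an extra action $a_0\notin\mathcal A$ with state transition kernel $P_0$. Any policy can be wrapped in this way. There are no resets, and calls to the base policy count toward regret.

A *stationary pair* $(\pi,\mu)$ consists of a policy and an invariant probability law of the chain it induces. Its gain $J$ is the expected one-step reward when $s\sim\mu$ and $a\sim\pi(\cdot|\phi(s))$. For a finite unichain policy, this is the usual average reward. The regret against the pair is
$$R_t=\sum_{u=0}^{t-1}(J-r_u).$$

For $p,q\in\Delta(\mathcal A)$, let $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2\le2$. For a law $\lambda$ on $\mathcal X$, let
$$d_\lambda(\pi,\pi')^2=\mathbb E_{x\sim\lambda}H^2\big(\pi(\cdot|x),\pi'(\cdot|x)\big).$$
For a law $\mu$ on $\mathcal S$, the distance $d_\mu$ uses the law of $\phi(s)$.

Given a class $\Pi$, let $M_\lambda(\eta)$ be the largest number of its members with pairwise $d_\lambda$-distance greater than $\eta$. A packing of this size is also an $\eta$-cover. The *uniform packing number* $M(\eta)$ is the supremum of $M_\lambda(\eta)$ over finitely supported $\lambda$. Define
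$$\eta_T(\lambda)=\inf\{\eta>0:M_\lambda(\eta)\le T\eta^2\},\qquad \eta_T=\inf\{\eta>0:M(\eta)\le T\eta^2\}.$$
Both lie in $[T^{-1/2},\sqrt2]$. We make the usual assumption that suprema over $\Pi$ are measurable.

## 4 Assumptions and Algorithm

### 4.1 Assumptions

**Assumption 4.1 (One recurrent policy).** There is a set $\bar{\mathcal S}\subseteq\mathcal S$ on which $P_0(s,\cdot)$ does not depend on $s$, such as a single state. From every state, the base policy reaches $\bar{\mathcal S}$ in expected time at most $h$.

The learner need not know or recognize $\bar{\mathcal S}$, and $P_0$ may be periodic. By Lemma 7.1, $P_0$ has a unique invariant law $\nu$. We call the law $\lambda$ of $\phi(s)$ under $\nu$ the *feature law*.

**Assumption 4.2 (Coverage).** The comparator $(\pi,\mu)$ satisfies $\mu\le C\nu$.

The assumptions of Powell et al. (2026) imply both conditions for the optimal policy, with any stationary base policy and $C=C_{\rm cov}$. Example 1.1 satisfies them with $h=1$ and $C=2$ for every $\theta$. We take $h$ and $C$ to be known.

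### 4.2 Algorithm Details

The inputs are a list of policies $\pi_1,\dots,\pi_K$ and an accuracy $\eta\in(0,1]$. Set
$$m=\lceil\log_2(2C/\eta)\rceil,\qquad \Lambda=m\lceil4h\rceil+2,\qquad W=\lceil24KC\Lambda\log T\rceil,$$
$$\delta_*=\max\{7\eta\sqrt{C\Lambda},\ \sqrt{W/T}\}.$$
If $\delta_*>1$, the bound of Theorem 5.1 holds for any behavior, so assume $\delta_*\le1$. Let $\delta_j=2^{-j}$, and let $j_*$ be the largest integer with $\delta_{j_*}\ge\delta_*$.

A *restart* calls the base policy for $U_1+\dots+U_m$ steps, where the $U_i$ are independent and uniform on $\{1,\dots,\lceil4h\rceil\}$.

A *trial* of a policy, with target $v\in[0,1]$ and goal $w>1$, starts with capital $1$. It follows the policy and adds $r_t-v$ to the capital at each step. It ends when the capital is negative or at least $w$. The trial is *ruined* if it ends with negative capital. Otherwise it *survives*, which includes the case that it never ends.

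The *deficit* over a time interval is the sum of $v-r_t$ over that interval.

**Algorithm 1: Target search**

1. Set $u=1$ and $j=0$. Repeat steps 2–4 until time $T$.
2. Run $\mathrm{Sweep}(v,\delta_j)$ with $v=\max\{u-3\delta_j,0\}$. If $j<j_*$, interrupt it after $W/\delta_j^2$ steps.
3. If it was interrupted, set $j\leftarrow j+1$.
4. If it returned, set $u\leftarrow u-\delta_j$ and then $j\leftarrow j-1$.

**Algorithm 2: $\mathrm{Sweep}(v,\delta)$**

1. Set $w=8C\Lambda/\delta$.
2. For $k=1,\dots,K$, give $\pi_k$ a turn consisting of repeated rounds. A round is a restart followed by a trial of $\pi_k$ with target $v$ and goal $w$. End the turn after the first round at which the deficit over the whole turn exceeds $2w\log T$.
3. Return.

A sweep with $v=0$ never returns, so $j$ stays nonnegative. Apart from the list, the algorithm stores a constant number of scalars.

## 5 Theoretical Analysis

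**Theorem 5.1 (Upper bound).** Let Assumptions 4.1 and 4.2 hold, and suppose that $d_\mu(\pi,\pi_k)\le\eta$ for some $k$. From every initial state, with probability at least $1-1/T$, Algorithm 1 satisfies
$$\max_{t\le T}R_t\lesssim\sqrt{hC\log(2C/\eta)}\,\Big(\eta T+\sqrt{KT\log T}\Big).$$
The same bound holds for $\mathbb E[R_T]$.

**Theorem 5.2 (Lower bound).** Let $C\ge8$ and $\eta\in(0,1]$. Let $\pi_1,\dots,\pi_M$ be any policies with pairwise $d_\lambda$-distance greater than $\eta$. For every learner, there is an MDP satisfying Assumption 4.1 with feature law $\lambda$, and a stationary pair $(\pi_i,\mu)$ satisfying Assumption 4.2, such that
$$\mathbb E[R_T]\gtrsim\min\Big\{T,\ \sqrt{hCMT},\ \eta T\sqrt{hC/\log(2M)}\Big\}.$$
If $\lambda$ has finite support, this holds even for finite MDPs whose full state the learner observes.

Letting $h$ or $C$ grow shows that neither assumption can be dropped.

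Let $\mathcal R_T(\Pi)$ be the minimax expected regret over all MDPs, initial states and comparators from $\Pi$ that satisfy both assumptions. Let $\mathcal R_T(\Pi,\lambda)$ be the same quantity when the feature law is known to be $\lambda$.

**Theorem 5.3 (Arbitrary classes).** Let $C\ge8$ and let $\Pi$ be any nonempty policy class.

(i) For every $\lambda$,
$$T\min\Big\{1,\sqrt{\tfrac{hC}{\log T}}\,\eta_T(\lambda)\Big\}\lesssim\mathcal R_T(\Pi,\lambda)\lesssim C\sqrt h\,\eta_T(\lambda)\,T\log T.$$

(ii) With an unknown feature law,
$$T\min\Big\{1,\sqrt{\tfrac{hC}{\log T}}\,\eta_T\Big\}\lesssim\mathcal R_T(\Pi)\lesssim hC\,(\eta_TT+T^{2/3})\log^2T.$$

(iii) For fixed $h$ and $C$, we have $\mathcal R_T(\Pi)=o(T)$ if and only if $M(\eta)<\infty$ for every $\eta>0$.

The term $T^{2/3}$ is absorbed whenever $M(\eta)$ grows at least like $1/\eta$. If $\eta_T$ decays only logarithmically, the logarithmic factors dominate (i) and (ii), but (iii) still applies.

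**Corollary 5.4.** Let $C\ge8$ and let $T$ be sufficiently large.

(a) If $|\Pi|=K$, then $\sqrt{hCKT}\lesssim\mathcal R_T(\Pi)\lesssim\sqrt{hCKT}\log T$.

(b) Let $|\mathcal A|\ge2$, and let the features be all tuples $x=(x_a)_{a\in\mathcal A}$ of points in the unit ball of $\mathbb R^d$. For the class $\pi_\theta(a|x)\propto e^{\theta\cdot x_a}$ with $\|\theta\|\le1$,
$$\mathcal R_T(\Pi)=\tilde\Theta\big(\sqrt{hC}\,T^{(d+1)/(d+2)}\big),$$
with constants depending on $d$ and $|\mathcal A|$.

(c) Fix $h$ and $C$. A class of deterministic two-action policies has $\mathcal R_T(\Pi)=o(T)$ if and only if its VC dimension $d$ is finite. For $1\le d<\infty$ the regret is $\tilde O(T^{(2d+1)/(2d+2)})$, and some class of dimension $d$ attains this exponent.

The upper bounds rest on the following inequality. It does not use Assumption 4.1 or 4.2.

**Lemma 5.5 (Survival inequality).** Let $(\pi,\mu)$ be a stationary pair with gain $J$, and let $\pi'$ be any policy. A trial of $\pi'$ with target $v$ and goal $w$, started from $\mu$, survives with probability at least
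$$\tfrac12\big(J-v-5w\,d_\mu(\pi,\pi')^2\big).$$

We sketch how it is used. Suppose $v\le J-2\delta$. After a restart, a listed policy close to $\pi$ survives with probability at least of order $\delta/C$. Each success earns about $w$, which pays for the failed rounds. This policy therefore keeps its turn forever with high probability. Every other policy costs $\tilde O(hC/\delta)$. The regret is then $\tilde O(\delta T+hCK/\delta)$, provided that $w\eta^2\lesssim\delta$. Algorithm 1 finds a suitable $v$ while losing only a constant factor. Full proofs are in Sections 7–11.

## 6 Conclusion

One recurrent policy with coverage is enough to compete with any class that has finite uniform packing numbers, however slowly its members mix. The regret depends on the packing number itself rather than its logarithm, and this is unavoidable in the model.

Three gaps remain. The general bounds differ by logarithms and a factor $\sqrt C$. With an unknown feature law, we do not settle classes whose packing numbers grow more slowly than $1/\eta$, other than finite classes. Finally, the lower bound uses the black-box nature of the base policy. Better rates may be possible when it is a known randomization over $\mathcal A$.

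## 7 Restarts from Recurrence

The next lemma is a shift-coupling argument (Aldous & Thorisson, 1993).

**Lemma 7.1.** Under Assumption 4.1, $P_0$ has a unique invariant law $\nu$. From any state, a restart with parameter $m$ ends in a state whose law is within $2^{-m}$ of $\nu$ in total variation.

*Proof.* Let $n=\lceil4h\rceil$ and $Q=\frac1n\sum_{t=1}^nP_0^t$. A restart has kernel $Q^m$. The law $Q(s,\cdot)$ has a common value $\bar Q$ for all $s\in\bar{\mathcal S}$.

Run the base policy from any $s$, and let $\tau\ge0$ be the hitting time of $\bar{\mathcal S}$. For any measurable set $B$, the sums
$$\sum_{t=1}^n\mathbf 1(s_t\in B)\qquad\text{and}\qquad\sum_{t=\tau+1}^{\tau+n}\mathbf 1(s_t\in B)$$
differ by at most $\tau$. Their means are $nQ(s,B)$ and $n\bar Q(B)$, the latter by the strong Markov property. Hence $\|Q(s,\cdot)-\bar Q\|\le h/n\le1/4$.

Any two rows of $Q$ are therefore within $1/2$, so $Q$ contracts total variation by a factor $1/2$. It has a unique fixed law $\nu$, and $\|Q^m(s,\cdot)-\nu\|\le2^{-m}$. Since $P_0$ commutes with $Q$, the law $\nu P_0$ is also fixed by $Q$, so it equals $\nu$. Conversely, every invariant law of $P_0$ is fixed by $Q$. ∎

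## 8 Proof of Lemma 5.5

Let $f(s,y)$ be the survival probability of $\pi'$ from state $s$ with capital $y$. Set $f=0$ for $y<0$ and $f=1$ for $y\ge w$. The policy ignores the capital, so $f$ is nondecreasing in $y$. Put
$$g=1-(1-f)^2.$$
Then $g$ is nondecreasing in $y$, takes values in $[0,1]$, and satisfies $g\le2f$.

**One step.** Fix $s$ and $y\in[0,w)$. Let $p=\pi(\cdot|\phi(s))$, $p'=\pi'(\cdot|\phi(s))$ and $H=H(p,p')$. For one transition from $s$, define
$$F=f(s',y+r-v),\qquad G=g(s',y+r-v).$$
Write $\mathbb E$ and $\mathbb E'$ for expectations under $a\sim p$ and $a\sim p'$, and let $V=\mathrm{Var}'(G)$.

The Markov property gives $\mathbb E'F=f(s,y)$. Also, $G$ is a $2$-Lipschitz function of $F$. Therefore
$$\mathbb E'G=g(s,y)-\mathrm{Var}'(F)\le g(s,y)-V/4.$$
Let $G_a=\mathbb E[G\mid a]-\mathbb E'G$, so that $|G_a|\le1$ and $\sum_ap'(a)G_a^2\le V$. We use the identity
$$p-p'=(\sqrt p-\sqrt{p'})^2+2\sqrt{p'}\,(\sqrt p-\sqrt{p'}).$$
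By Cauchy–Schwarz,
$$\mathbb EG-\mathbb E'G=\sum_a(p(a)-p'(a))G_a\le H^2+2H\sqrt V.$$
Since $2H\sqrt V-V/4\le4H^2$, we obtain
$$\mathbb E\,g(s',y+r-v)\le g(s,y)+5H^2.\tag{1}$$

**Averaging.** Integrate (1) over $y\in[0,w)$ and $s\sim\mu$. By stationarity, $s'$ also has law $\mu$. With $\xi=r-v\in[-1,1]$, this gives
$$\mathbb E\Big[\int_w^{w+\xi}g(s',y)\,dy-\int_0^\xi g(s',y)\,dy\Big]\le5w\,d_\mu(\pi,\pi')^2,$$
where the integrals are oriented.

If $\xi\ge0$, the first integral equals $\xi$ and the second is at most $g(s',1)$. If $\xi<0$, the first is at least $\xi$ and the second is zero. In both cases the bracket is at least $\xi-g(s',1)$. Since $\mathbb E\xi=J-v$,
$$2\,\mathbb E_\mu f(s,1)\ge\mathbb E_\mu g(s,1)\ge J-v-5w\,d_\mu(\pi,\pi')^2.\qquad∎$$

## 9 Analysis of Algorithm 1 and Proof of Theorem 5.1

### 9.1 Analysis of Algorithm 2

**Lemma 9.1.** Under the hypotheses of Theorem 5.1, consider $\mathrm{Sweep}(v,\delta)$ with $\delta\in[\delta_*,1]$, begun after any history.

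(i) At every time, the deficit since the start of the sweep is at most $W/\delta$.

(ii) If $v\le J-2\delta$, the sweep returns with probability at most $T^{-2}$.

*Proof.* (i) A restart adds at most $\Lambda-2$ to the deficit. The capital in a trial never falls below $-1$, so a trial adds at most $2$. The deficit of a turn thus never exceeds $2w\log T+\Lambda\le3w\log T$. There are at most $K$ turns, and $3Kw\log T\le W/\delta$.

(ii) Consider the turn of a policy $\pi_k$ with $d_\mu(\pi,\pi_k)\le\eta$, and let it run without interruption. Since $\delta\ge7\eta\sqrt{C\Lambda}$, we have $5w\eta^2=40C\Lambda\eta^2/\delta\le\delta$. By Lemma 5.5, a trial started from $\mu$ survives with probability at least $\delta/2$.

By coverage and Lemma 7.1, the trial in each round survives with conditional probability at least
$$\frac{\delta}{2C}-2^{-m}\ge q:=\frac{\delta}{4C},$$
given the history before the round.

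Let $I_l$ indicate survival in round $l$. A completed round has deficit at most $\Lambda-wI_l$. Since $\Lambda/w=q/2$,
$$\mathbb E\big[e^{\Lambda/w-I_l}\mid\text{past}\big]\le e^{q/2}\big(1-q(1-e^{-1})\big)\le1.$$
Thus $Z_n=\exp\sum_{l\le n}(\Lambda/w-I_l)$ is a nonnegative supermartingale starting from $1$. We stop it if the turn ends or if a trial never ends. The turn can end only if $Z_n>T^2$ for some $n$. By the maximal inequality, this has probability at most $T^{-2}$. ∎

### 9.2 Proof of Theorem 5.1

At most $T$ sweeps begin before time $T$. By Lemma 9.1(ii), with probability at least $1-1/T$, no sweep with $v\le J-2\delta_j$ returns. We work on this event, and the rest of the argument is deterministic.

A sweep that returns has $v=u-3\delta_j$ and $v>J-2\delta_j$. The updated value $u-\delta_j$ therefore exceeds $J$. So $\Delta=u-J$ is always nonnegative, and it never increases.

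By Lemma 9.1(i), the first $n$ steps of a sweep at level $j$ have regret at most
$$(J-v)n+W/\delta_j\le(3\delta_j-\Delta)n+W/\delta_j.\tag{2}$$
At level $j_*$, we set aside the terms $3\delta_{j_*}n$, whose sum is at most $3\delta_{j_*}T$. We call the remaining regret of a sweep its *cost*. By (2) and the time limits:

- Every sweep at level $j$ costs at most $4W/\delta_j$.
- A sweep interrupted by its time limit costs at most $4W/\delta_j-\Delta W/\delta_j^2$.

Fix $t\le T$ and consider the sweeps up to time $t$. The level starts at $0$ and moves by $\pm1$. Match each move $j\to j-1$ with the latest preceding move $j-1\to j$. Crossings of an edge alternate in direction. The matching is thus injective, and it leaves at most one upward move per edge unmatched.

Let $\Delta$ be the value during a sweep that returns at level $j$. During the matched sweep at level $j-1$, the value was at least $\Delta$. The two sweeps together cost at most
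$$\frac{4W}{\delta_j}+\frac{2W}{\delta_j}-\frac{\Delta W}{4\delta_j^2}=\frac W{\delta_j}\Big(6-\frac{\Delta}{4\delta_j}\Big).$$
This is nonpositive unless $\Delta<24\delta_j$. Each return at level $j$ lowers $\Delta$ by $\delta_j$, so at most $24$ pairs at that level have positive cost.

Adding the unmatched sweeps and the one in progress at time $t$,
$$R_t\le3\delta_{j_*}T+\sum_{j\le j_*}\frac{(144+4)W}{\delta_j}+\frac{4W}{\delta_{j_*}}\le6\delta_*T+\frac{300W}{\delta_*}\le306\,\delta_*T.$$
Since $\Lambda\lesssim h\log(2C/\eta)$, this is the claimed bound. The excluded event adds at most $1$ to $\mathbb E[R_T]$. ∎

## 10 Proof of Theorem 5.2

The environment tests whether the learner acts like a secret policy $\pi_i$. Each complete test checks one index. Coverage forces the base policy to start some tests midway, and a hidden sign makes those tests uninformative.

### 10.1 Construction

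Set
$$D=\frac{hC}8,\qquad\ell=\Big\lceil\max\Big\{\frac{12T}M,\frac{2\log(2M)}{\eta^2}\Big\}\Big\rceil,\qquad b=\min\{\ell,\sqrt{D\ell}\}.$$
Then $D\ge1$ and $1\le b\le\ell$.

A *record* is a sequence of feature–action pairs. To *decode* a record of length $\ell$, take the index $j$ that maximizes $\prod_t\pi_j(a_t|x_t)$, with a fixed tie rule. Suppose the pairs are independent, with $x_t\sim\lambda$ and $a_t\sim\pi_i(\cdot|x_t)$. Markov's inequality applied to the square root of the likelihood ratio gives
$$\mathbb P(\text{decoded index}\ne i)\le\sum_{j\ne i}\big(1-\tfrac12d_\lambda(\pi_i,\pi_j)^2\big)^\ell\le Me^{-\ell\eta^2/2}\le\tfrac12.\tag{3}$$

For each $i$ we define an MDP $\mathcal M_i$ with states $(z,x)$ and $\phi(z,x)=x$. The feature $x$ is drawn afresh from $\lambda$ at every step. Under actions in $\mathcal A$, the hidden part $z$ moves through four phases.

- **Wait.** The reward is $0$. With probability $1/D$, the next $z$ is drawn from the entry law $\iota_i$ below. The process starts in this phase.
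- **Exam.** Here $z$ holds a record of length less than $\ell$ and a sign $\sigma$. The reward is $1/2$, and the current pair $(x,a)$ is appended to the record. At length $\ell$ the exam ends and a lottery begins. The exam is *passed* if the record decodes to $i$, and then the lottery has sign $\omega=\sigma$. Otherwise $\omega$ is a fresh uniform sign.
- **Lottery.** Here $z$ holds $\omega$, and the reward is $\frac12-\frac b{4\ell}$. The phase ends with probability $1/\ell$ per step. It leads to a burst if $\omega=+1$, and to a new exam otherwise.
- **Burst.** The reward is $1$. The phase ends with probability $1/b$ per step and leads to a new exam.

A *new exam* has an empty record and $\sigma=+1$.

The action $a_0$ always has reward $0$. In the wait phase it acts like any other action. Elsewhere it moves $z$ to the wait phase with probability $1/h$, and otherwise leaves $z$ unchanged.

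The entry law $\iota_i$ has three parts.

- With probability $1/2$, it gives an exam with a uniform sign. The record has length uniform on $\{0,\dots,\ell-1\}$ and consists of independent pairs drawn from $\lambda$ and $\pi_i$.
- With probability $b/(4\ell)$, it gives a burst.
- With the remaining probability, which is at least $1/4$, it gives a lottery with a uniform sign.

Exams produced by $\iota_i$ are not counted as new exams.

### 10.2 Checking the assumptions

The wait states form a set $\bar{\mathcal S}$ as in Assumption 4.1. The invariant law $\nu$ of the base policy is the product of $\lambda$ with
$$\frac h{h+D}\,\iota_i+\frac D{h+D}\,\delta_{\rm wait}.$$

Under $\pi_i$, the chain regenerates at each new exam. Let $p$ be the probability of passing, so that $p\ge1/2$ by (3). A cycle contains a burst with probability $(1+p)/2$, and its mean length lies in $[2\ell,3\ell]$. The mean of $\sum(r_t-\frac12)$ over a cycle is
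$$-\frac b4+\frac{1+p}2\cdot\frac b2=\frac{pb}4.$$
Hence the invariant law $\mu$ of $\pi_i$ has gain
$$J\ge\frac12+\frac b{24\ell}.\tag{4}$$

We compare the hidden part of $\mu$ with $\iota_i$.

| Hidden states | Mass under $\mu$ | Mass under $\iota_i$ |
|---|---|---|
| exam of a given length with $\sigma=+1$ | at most $1/(2\ell)$ | $1/(4\ell)$ |
| lottery with a given sign | at most $1/2$ | at least $1/8$ |
| burst | at most $b/(2\ell)$ | $b/(4\ell)$ |

The record has the same conditional law under both measures, and $\mu$ charges no other states. Thus $\mu\le4(1+D/h)\nu=(4+C/2)\nu\le C\nu$.

### 10.3 Bounding the learner's reward

Call a lottery *sure* if it follows a passed new exam, and *fair* otherwise. The sign of a fair lottery is either a fresh uniform sign or the uniform sign of an exam produced by $\iota_i$. In both cases it influences nothing until the lottery ends.

We may therefore draw this sign at the end of the lottery, without changing the law of the features, actions and rewards. The records of exams produced by $\iota_i$ then matter only through their lengths, and we erase their contents. In this equivalent description, $i$ only determines which new exams are passed.

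Let $\Phi$ equal $b/2$ in a burst, $b/4$ in a sure lottery, and $0$ elsewhere. Consider the conditional mean of $r_t-\frac12+\Phi_{t+1}-\Phi_t$.

- In the wait phase it is $-\frac12+\frac{b^2}{8D\ell}<0$.
- Elsewhere under $a_0$ it is at most $-\frac12$.
- Under actions in $\mathcal A$, it is zero in bursts and in both kinds of lottery.
- In an exam it is zero, except that passing a new exam adds $b/4$.

Let $N_i$ be the number of new exams passed in $T$ steps. Since $\Phi_0=0$ and $\Phi\ge0$,
$$\mathbb E_i\sum_{t<T}\big(r_t-\tfrac12\big)\le\frac b4\,\mathbb E_iN_i\le\frac{bT}{4\ell}\,\mathbb P_i(N_i\ge1).\tag{5}$$

Let $\mathbb P_0$ describe the process in which every lottery is fair. It agrees with $\mathbb P_i$ until a new exam first decodes to $i$. At most $T/\ell$ new exams are completed, and each decodes to one index. Hence
$$\sum_i\mathbb P_i(N_i\ge1)=\sum_i\mathbb P_0(\text{some new exam decodes to }i)\le\frac T\ell\le\frac M{12}.$$
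Choose $i$ with $\mathbb P_i(N_i\ge1)\le1/12$. By (4) and (5),
$$\mathbb E_iR_T\ge\frac{bT}{48\ell}=\frac T{48}\min\{1,\sqrt{D/\ell}\}.$$
Substituting $D$ and $\ell$ gives the stated bound.

### 10.4 Fully observed states

Suppose $\lambda$ has finite support, so that $z$ ranges over a finite set. Add to the state a tag drawn afresh and uniformly from $\{1,\dots,N\}$ at every step. Rename the pairs $(z,\text{tag})$ by a uniformly random bijection that is not revealed to the learner. Let the learner see the name and $x$. For each bijection, this is a finite, fully observed MDP with the same $h$, $C$ and gain.

Except with probability at most $T^2/N$, no tag repeats. Until one does, each observed name is uniform among the unused names, independently of everything else so far. A learner that sees only features can simulate such names.

Apply Section 10.3 to the simulated learner and average over bijections. For some $i$ and some bijection, the original learner has regret at least $bT/(48\ell)-T^3/N$. Taking $N$ large completes the proof. ∎

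## 11 Proofs of Theorem 5.3 and Corollary 5.4

### 11.1 Covers from samples

The following lemma is a standard symmetrization argument.

**Lemma 11.1.** Fix $\pi\in\Pi$, $\eta\in(0,1]$ and $n\ge\eta^{-2}$. Let $\lambda_n$ be the empirical law of $n$ independent draws from $\lambda$. With probability at least $1-2M(\eta)e^{-3n\eta^2}$, every $\pi'\in\Pi$ with $d_{\lambda_n}(\pi,\pi')\le\eta$ satisfies $d_\lambda(\pi,\pi')\le12\eta$.

*Proof.* Suppose some $\pi'$ violates the claim. Draw a second sample with empirical law $\lambda_n'$. Since $H^2\in[0,2]$, Chebyshev's inequality gives $d_{\lambda_n'}(\pi,\pi')\ge8\eta$ with conditional probability at least $1/2$.

Take an $\eta$-cover of size at most $M(\eta)$ for the pooled sample. Some member $\pi''$ is within $\sqrt2\eta$ of $\pi'$ on each half. Thus
$$d_{\lambda_n}(\pi,\pi'')\le3\eta,\qquad d_{\lambda_n'}(\pi,\pi'')\ge6\eta.$$
Let $\alpha_k$ and $\alpha_k'$ be the values of $H^2(\pi,\pi'')$ at the $k$-th points of the two samples. Put $\Sigma=\sum_k(\alpha_k+\alpha_k')$. Then
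$$\Sigma\ge36n\eta^2,\qquad\sum_k(\alpha_k'-\alpha_k)\ge\tfrac35\Sigma,\qquad\sum_k(\alpha_k'-\alpha_k)^2\le2\Sigma.$$

Swap the $k$-th points of the two samples independently with probability $1/2$. This preserves their joint law, the pooled sample and $\Sigma$. For a fixed $\pi''$ with $\Sigma\ge36n\eta^2$, Hoeffding's inequality bounds the probability of the middle event by $e^{-0.09\Sigma}\le e^{-3n\eta^2}$. A union bound over the cover finishes the proof. ∎

### 11.2 Proof of Theorem 5.3

**Lower bounds.** For (i), put $\eta=\eta_T(\lambda)/2$. Then $M_\lambda(\eta)>T\eta^2$, so there is an $\eta$-packing of size $\lceil T\eta^2\rceil\le T$. Apply Theorem 5.2. For (ii), put $\eta=\eta_T/2$ and choose a finitely supported $\lambda$ that has such a packing.

**Upper bound in (i).** Put $\eta=2\eta_T(\lambda)$. If $\sqrt C\eta>1$, the bound follows from $R_T\le T$. Otherwise $C\le T$. Take an $\eta$-cover of size $K=M_\lambda(\eta)\le T\eta^2$. Coverage gives $d_\mu\le\sqrt C\,d_\lambda$, so Theorem 5.1 applies with accuracy $\sqrt C\eta$ and gives the claim.

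**Upper bound in (ii).** Fix $\eta\in(0,1]$ with $M(\eta)<\infty$. We show that
$$\mathcal R_T(\Pi)\lesssim C\sqrt{h\log(2C/\eta)}\Big(\eta T+\sqrt{M(\eta)T\log T}\Big)+\frac{h\log T\,\log(2TM(\eta))}{\eta^2}.\tag{6}$$
Let $n=\lceil\eta^{-2}\log(2TM(\eta))\rceil$. We may assume $n\le T$ and $12\sqrt C\eta\le1$, since (6) is trivial otherwise.

First perform $n$ restarts with $m=\lceil2\log_2T\rceil$, and record the feature after each. This takes $O(nh\log T)$ steps. By Lemma 7.1, the sample is within $n/T^2\le1/T$ in total variation of an independent sample from $\lambda$.

Take an $\eta$-cover for its empirical law, of size at most $M(\eta)$. By Lemma 11.1, with probability at least $1-2/T$, it contains a policy within $12\sqrt C\eta$ of the comparator in $d_\mu$. Run Algorithm 1 on this list for the remaining steps. Theorem 5.1 gives (6).

Now take $\eta=\max\{2\eta_T,T^{-1/3}\}$, so that $M(\eta)\le T\eta^2$. If $\eta>1$ or $C>T$, the bound in (ii) is trivial. Otherwise it follows from (6).

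**Part (iii).** If $M(\eta)=\infty$ for some $\eta$, Theorem 5.2 applies with arbitrarily many policies, but its third term contains $\log(2M)$. We remove this factor by changing the exam.

Choose a finitely supported $\lambda$ and $M\ge2$ policies at pairwise distance greater than $\eta$. Write $\psi_i(x,a)=\sqrt{\pi_i(a|x)}$, $A=|\mathcal A|$, and $\|\cdot\|_\lambda$ for the $L^2(\lambda)$ norm on $\mathcal X\times\mathcal A$, with counting measure on $\mathcal A$. Since $(\sqrt p-\sqrt q)^2\le|p-q|$, Cauchy–Schwarz gives
$$\|\pi_i-\pi_j\|_\lambda\ge\|\psi_i-\psi_j\|_\lambda^2/\sqrt A>\eta^2/\sqrt A.$$
So for some action $a$, the class $\{\pi(a|\cdot):\pi\in\Pi\}$ has infinite uniform $L^2$ covering number at some scale.

We use the following theorem of Mendelson & Vershynin (2003). A uniformly bounded class whose fat-shattering dimension is finite at every scale has finite uniform $L^2$ covering numbers at every scale. Consequently there is $\gamma>0$ with the following property. For every $k$, there are distinct features $x^1,\dots,x^k$ and levels $c_l\in[0,1]$ such that, for every sign vector $\epsilon\in\{\pm1\}^k$, some $\pi_\epsilon\in\Pi$ satisfies
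$$\epsilon_l\big(\pi_\epsilon(a|x^l)-c_l\big)\ge\gamma\quad\text{for all }l.$$

We now use exams of length one with immediate reward. The state is drawn uniformly from these $k$ features at every step, whatever the action. Both assumptions then hold, with $\bar{\mathcal S}=\mathcal S$ and $\mu=\nu$. At $x^l$, action $a'$ has reward
$$\tfrac12+\tfrac12\epsilon_l\big(\mathbf 1(a'=a)-c_l\big).$$
The policy $\pi_\epsilon$ has gain at least $(1+\gamma)/2$. If $\epsilon$ is uniformly random, the learner's mean reward at a feature not seen before is $1/2$. The expected number of repeated features is at most $T^2/k$. Letting $k\to\infty$ gives $\mathcal R_T(\Pi)\ge\gamma T/2$.

Conversely, suppose $M(\eta)<\infty$ for every $\eta$. Then (6) gives
$$\limsup_{T\to\infty}\mathcal R_T(\Pi)/T\lesssim C\eta\sqrt{h\log(2C/\eta)}$$
for every $\eta\in(0,1]$. The right side tends to zero with $\eta$. ∎

### 11.3 Proof of Corollary 5.4

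(a) Apply Theorem 5.1 to the list $\Pi$ with $\eta=T^{-1/2}$. For the lower bound, some finitely supported $\lambda$ separates the $K$ policies by a fixed positive distance. For large $T$, the middle term of Theorem 5.2 is the smallest.

(b) For fixed $x$, the derivative of $\theta\mapsto\sqrt{\pi_\theta(\cdot|x)}$ in a unit direction $e$ has squared norm $\frac14\mathrm{Var}_{a\sim\pi_\theta}(e\cdot x_a)\le\frac14$. A parameter grid of size $O(\eta^{-d})$ is therefore an $\eta$-cover for every $d_\mu$. Apply Theorem 5.1 with $\eta=T^{-1/(d+2)}$.

For the lower bound, let $\lambda$ be uniform on $d$ features. In the $k$-th feature, the first action has the $k$-th basis vector and all other actions have the zero vector. The first action then has probability $e^{\theta_k}/(e^{\theta_k}+|\mathcal A|-1)$, whose derivative is bounded below on $[-1,1]$. Since $H$ dominates total variation, $d_\lambda(\pi_\theta,\pi_{\theta'})\ge c\|\theta-\theta'\|$, where $c>0$ depends on $d$ and $|\mathcal A|$. Thus $M_\lambda(\eta)=\Omega(\eta^{-d})$, and Theorem 5.2 applies with the same $\eta$.

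(c) Here $d_\lambda(\pi,\pi')^2=2\lambda(\pi\ne\pi')$. Haussler (1995) shows that a class of VC dimension $d$ has at most $e(d+1)(2e/\varepsilon)^d$ members that pairwise disagree with probability greater than $\varepsilon$. Hence $M(\eta)=O(\eta^{-2d})$ and $\eta_T=O(T^{-1/(2d+2)})$. The upper bound follows from Theorem 5.3(ii).

For tightness, take the policies that play the second action on at most $d$ points of an infinite feature set. Under the uniform law on $k=\lfloor\eta^{-2}\rfloor$ points, at least $\binom kd$ of them are pairwise more than $\eta$ apart. Thus $M(\eta)=\Omega(\eta^{-2d})$, and the lower bound in Theorem 5.3(ii) applies.

Finally, suppose the VC dimension is infinite. On a shattered set of size $k$, the Gilbert–Varshamov bound gives exponentially many policies that pairwise disagree on at least $k/4$ points. Hence $M(1/2)=\infty$, and Theorem 5.3(iii) applies. ∎
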